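# Variance in One-Dimensional Regularization with Convex Data Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a curve is reconstructed by regularization, the cost function defines a probability distribution on curves, and the variance of the height at a point shows how far the reconstruction can be trusted there. For a quadratic cost, Keren and Werman expressed this variance by an extremal problem and identified the expectation with the minimizer. Here both results are extended, up to a constant factor, to convex data terms such as absolute errors and hard tolerance intervals, provided that the distribution can be normalized. The standard deviation of the height is comparable to the largest change of height that costs one unit, and the minimizer lies within a bounded number of standard deviations of the expectation. The constant depends only on the order of the derivative in the quadratic smoothness term. In particular, it does not depend on the number or position of the sample points. For thin plate surfaces, both statements are shown to fail by a power of the number of sample points.

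## 1 Introduction

Regularization recovers a function from scattered measurements by balancing agreement with the data against smoothness. In one dimension, given distinct *sample points* $x_1,\dots,x_l\in[0,1]$, one chooses a minimizer $f_0$ of the *cost function*

$$M(f)=\sum_{i=1}^l\rho_i(f(x_i))+\lambda\int_0^1[f^{(m)}(v)]^2dv, \tag{1}$$

where $\lambda>0$, $m\ge1$, and the *loss* $\rho_i$ measures disagreement with the data at $x_i$. Keren and Werman [7] give each $f$ a probability proportional to $e^{-M(f)}$ and study the expectation $E_x$ and variance $V_x$ of $f(x)$. Put

$$w_x=\sup\{|f(x)-f_0(x)| : M(f)\le M(f_0)+1\}.$$

For $m=2$ and $\rho_i(t)=(t-y_i)^2$, their main theorem [7, Theorem 3.1] and their formula for the expectation can be written as

$$V_x=\tfrac12w_x^2,\qquad E_x=f_0(x). \tag{2}$$

Many data terms are not quadratic. Outliers call for the absolute value or Huber's loss, a quantized measurement confines $f(x_i)$ to an interval, and an observation of free space bounds it on one side. This raises two questions:

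1) Is the minimizer still a good representative of the distribution?

2) Can the variance still be found from the cost function by optimization alone?

It will be shown that for convex losses both answers are positive. Whenever the distribution can be normalized,

$$C^{-1}w_x^2\le V_x\le Cw_x^2,\qquad (E_x-f_0(x))^2\le CV_x, \tag{3}$$

where $C$ depends **only on $m$**. The losses need not be smooth, symmetric or strictly convex, and they may be infinite outside an interval of positive length. The exact identities (2) are false in this generality, so a constant factor is unavoidable.

The difficulty is that $V_x$ is obtained by integrating over the other heights, while $w_x$ is obtained by minimizing over them. The two operations differ by an entropy term to which every sample point contributes, and general convexity arguments lose a power of $l$.

The quadratic case has been studied extensively: see [15, 16] for splines, [6] for the identity between variance and worst-case error, and [17] for asymptotic results. For other losses, $f_0$ remains the mode of every finite dimensional marginal that includes the sample values [1], but this does not locate the expectation. The Brascamp-Lieb inequality [4] bounds the variance from above using the curvature of the cost, to which an absolute value contributes nothing almost everywhere. Replacing integration by minimization is the idea of Laplace's method [12, 14], and error bounds such as [13] require a smooth, nearly quadratic cost. The closest work for general convex costs is that of Pereyra [10], based on [2] and used for local intervals in [5]. There a level set of $M$ serves as a confidence region, at a level that exceeds the minimum by about the dimension. The new feature here is that, for the height at a point, a level independent of the dimension suffices and gives the correct width from both sides. I know of no earlier result of this kind.

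Section 2 reduces (3) to an inequality about halving a function. Section 3 proves this inequality with a constant independent of $l$ and gives the main theorem, which also provides confidence intervals. Section 4 shows that (3) fails for thin plate surfaces, and Section 5 gives examples.

## 2 The Finite Dimensional Marginals

From now on a *loss* is a convex, lower semicontinuous function $\rho:\mathbb R\to(-\infty,\infty]$ that is finite on some interval of positive length. It is *centered* if $\rho\ge0$ and $\rho(0)=0$. The cost (1) is defined on the Sobolev space $H^m[0,1]$. The *jet* of $f$ at $y$ is $J_yf=(f(y),\dots,f^{(m-1)}(y))$.

The measure $e^{-M(f)}df$ has its usual meaning [15]. Integrate $(2\lambda)^{-1/2}$ times a Brownian motion $m-1$ times, add a polynomial of degree less than $m$ whose coefficients carry Lebesgue measure, and apply the weight $\exp(-\sum_i\rho_i(f(x_i)))$.

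Fix $x$, and let $Tf\in\mathbb R^N$ list the sample values and the entries of $J_xf$, without repetition. For $l\ge m$, the density of $Tf$ is proportional to $e^{-\bar M}$, where

$$\bar M(t)=\min\{M(f):Tf=t\}=\sum_i\rho_i(t_i)+\lambda Q(t) \tag{4}$$

and $Q$ is a nonnegative quadratic form. Indeed, before weighting, $Tf$ carries Lebesgue measure along the polynomials and is Gaussian, with the quotient norm, modulo them.

The given losses are assumed to make the total mass finite, so that the measure can be normalized. This holds, for example, if $l\ge m$ and each $\rho_i$ tends to $\infty$ at $\pm\infty$. Finite mass forces $l\ge m$, and it forces the convex function $\bar M$ to have compact level sets. Thus a minimizer $f_0$ exists. If there are several, any one may be used.

Fix $0\le k<m$ and let $Lf=f^{(k)}(x)$; the height is the case $k=0$. Let $q$ be the density of $Lf$, and define the *profile*

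$$\mu(t)=\min\{M(f):Lf=t\}-M(f_0).$$

The profile is convex and lower semicontinuous. It is finite on an interval $D$, which is the domain of $\rho_i$ if $Lf=f(x_i)$ and is $\mathbb R$ otherwise. By Prékopa's theorem that marginals of log-concave functions are log-concave [11], $q$ is log-concave. It is positive in the interior of $D$ and zero outside $D$.

**Lemma 1** *Let $\theta$ be a subgradient of $\mu$ at $\tau\in D$. There are centered losses at the same sample points for which the unnormalized density of $Lf$ is proportional to $s\mapsto e^{\theta s}q(\tau+s)$.*

*Proof.* Let $f_\tau$ attain $\mu(\tau)$. Then $f_\tau$ minimizes $M-\theta L$. Hence the linear functional $g\mapsto2\lambda\int f_\tau^{(m)}g^{(m)}-\theta Lg$ vanishes whenever all $g(x_i)$ vanish, and so it equals $\sum_i\beta_ig(x_i)$ for some numbers $\beta_i$. Put

$$\tilde\rho_i(s)=\rho_i(f_\tau(x_i)+s)-\rho_i(f_\tau(x_i))+\beta_is.$$

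Then

$$0\le M(f_\tau+g)-\theta Lg-M(f_\tau)=\sum_i\tilde\rho_i(g(x_i))+\lambda\int_0^1[g^{(m)}]^2.$$

Taking multiples of a $g$ that is nonzero at only one sample point gives $\tilde\rho_i(s)\ge-cs^2$ for some $c$. By convexity, $\tilde\rho_i(s)\ge\tilde\rho_i(\varepsilon s)/\varepsilon\ge-c\varepsilon s^2$ for $0<\varepsilon<1$, so $\tilde\rho_i$ is centered. The displayed identity and (4) give the density. ∎

Say that the *halving inequality* holds with constant $B\ge0$ if, for all centered losses at the sample points, the unnormalized density $\tilde q$ of $Lf$ satisfies

$$\tilde q(s/2)\ge e^{-B}\tilde q(s)\quad\text{for almost every }s. \tag{5}$$

**Lemma 2** *Assume (5) and put $\alpha=2B+1$. Let $\xi=Lf-Lf_0$, let $V$ be its variance, let $K^2=\mathbb E\xi^2$, and let $w=\sup\{|t-Lf_0|:\mu(t)\le1\}$. Then*

*(a) $(\mathbb E\xi)^2\le\alpha(\alpha+2)V$, and so $V\le K^2\le(\alpha+1)^2V$;*

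*(b) $w/(12\alpha+14)\le K\le(2\alpha+1)w$;*

*(c) $\Pr\{\mu(Lf)>r\}\le2\sqrt{2\alpha+2}\;e^{-r/(2\alpha)}$ for all $r\ge0$.*

Part (a) is a moment inequality for the $\alpha$-unimodal laws of Olshen and Savage [9]. The other parts use (5) at every point of the profile.

*Proof.* Translate so that $Lf_0=0$. Let $\theta$ be a subgradient of $\mu$ at $\tau$, and let $U(t)=-\log q(t)-\theta t$. By Lemma 1, (5) and continuity, $U((t+\tau)/2)\le U(t)+B$ in the interior of $D$. As $U$ is convex, $(t-\tau)U'(t)\ge-2B$ almost everywhere there.

Let $\varphi\ge0$ be piecewise polynomial and continuous except possibly at $\tau$. Multiply the last inequality by $\varphi q$ and integrate by parts. The boundary term $[(t-\tau)\varphi q]$ is nonnegative because $\tau\in D$. Therefore

$$\theta\,\mathbb E[(\xi-\tau)\varphi(\xi)]\le\mathbb E[(\xi-\tau)\varphi'(\xi)]+\alpha\,\mathbb E\varphi(\xi). \tag{6}$$

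(a) Write $e=\mathbb E\xi$, and take $\tau=\theta=0$ and $\varphi(t)=(t-e-e/\alpha)^2$. Then (6) reads $0\le(\alpha+2)V-e^2/\alpha$.

(b) Let $H(\tau)=\mathbb E(\xi-\tau)_+$. The choices $\varphi=1_{\{t>\tau\}}$ and $\varphi=(t-\tau)_+$ give

$$\theta H(\tau)\le\alpha\Pr\{\xi>\tau\},\qquad\theta\,\mathbb E(\xi-\tau)_+^2\le(\alpha+1)H(\tau). \tag{7}$$

If $\tau>w$ is interior to $D$, then $\theta\ge\mu(\tau)/\tau>1/\tau$. Letting $\tau$ decrease to $w$ gives $\mathbb E(\xi-w)_+^2\le\alpha(\alpha+1)w^2$. If there is no such $\tau$, this bound is trivial. The negative side is the same, so

$$K\le w+\sqrt{2\alpha(\alpha+1)}\,w\le(2\alpha+1)w.$$

For the converse take $\tau=(12\alpha+8)K$. If $\tau$ is not interior to $D$, then $\mu=\infty$ beyond $\tau$. Otherwise use $\varphi(t)=(t+2K)_+$. We have $\theta\ge0$, $\mathbb E\varphi\le3K$ and $\Pr\{\xi>-2K\}\ge3/4$. Hence (6) gives

$$3K(\tau+2K)\theta\ge\theta\,\mathbb E[(\tau-\xi)\varphi(\xi)]\ge\tfrac34\tau-K-3\alpha K=\tfrac12(\tau+2K).$$

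Thus $\theta\ge1/(6K)$, and $\mu>1$ beyond $\tau+6K$. The negative side is again the same.

(c) The first inequality of (7) says that $\mu'H\le-\alpha H'$ almost everywhere in $D$. So $H(\tau)\le Ke^{-\mu(\tau)/\alpha}$ for $\tau>0$ in $D$. A log-concave density with variance $V$ is at most $V^{-1/2}$ [8, Lemma 5.5], and therefore

$$H(\tau)=\int_\tau^\infty\Pr\{\xi>t\}\,dt\ge\tfrac12\sqrt V\,\Pr\{\xi>\tau\}^2.$$

With (a), this gives $\Pr\{\xi>\tau\}^2\le(2\alpha+2)e^{-\mu(\tau)/\alpha}$. Let $\tau$ decrease to the right endpoint of $\{\mu\le r\}$, and add the corresponding bound on the left. ∎

For centered losses $\bar M(t/2)\le\bar M(t)$, so a change of variables gives (5) with $B=(N-1)\log2$. This proves (3) with a constant that is a power of $l$. The next section removes this dependence.

## 3 Bounds Independent of the Dimension

Multiplying $f$ by $\sqrt{2\lambda}$ and rescaling the losses accordingly, we may assume that $\lambda=1/2$.

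### 3.1 Some Notions of Gaussian Measure

For the standard facts used here, see [3]. For $z=(z_0,\dots,z_{m-1})$, let

$$P_z(t)=\sum_{j<m}\frac{z_jt^j}{j!},\qquad X^z(t)=P_z(t)+\int_0^t\frac{(t-v)^{m-1}}{(m-1)!}\,dW(v),$$

where $W$ is a Brownian motion. The jets $J_tX^z$ form a Markov process. With $\nu=m-1/2$, the process $\sigma^{-\nu}X^z(\sigma t)$ has the law of $X^{z'}$, where $z'_j=\sigma^{j-\nu}z_j$.

Write $\|g\|^2=\int_0^1[g^{(m)}]^2$. This is a Hilbert norm on the functions in $H^m[0,1]$ with zero jet at $0$. Let $\mathcal N\subset[0,1]$ be a finite set of *nodes* containing $0$ and $1$, and let $\delta(t)$ be the distance from $t$ to $\mathcal N$. Let $\mathcal R$ be the subspace of functions with zero jet at every node. Its orthogonal complement $\mathcal S$ has dimension $n=m(|\mathcal N|-1)$. On $[0,1]$,

$$X^z=P_z+S+R,$$

where $S$ is a standard Gaussian vector in $\mathcal S$, and $R$ is an independent centered Gaussian process with Cameron-Martin space $\mathcal R$. The jets of $R$ vanish at the nodes.

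Let $G$ be the set of $g\in C^{m-1}[0,1]$ with zero jet at every node and $|g^{(m-1)}|\le4$. Independence and Jensen's inequality give $\mathbb E\sup|R^{(m-1)}|\le\mathbb E\sup_{[0,1]}|W|\le2$. Markov's inequality and Taylor's formula then give

$$\Pr\{R\in G\}\ge\tfrac12,\qquad|g(t)|\le\frac{4\,\delta(t)^{m-1}}{(m-1)!}\quad(g\in G). \tag{8}$$

Call a random function $Y$ *admissible for $z$* if $\mathbb E\|Y\|^2<\infty$ and

$$Y=P_z+S_Y+v(S_Y),$$

where $v:\mathcal S\to\mathcal R$ is measurable and $S_Y$ has a density on $\mathcal S$ with finite differential entropy $h(S_Y)$. Put

$$\mathcal E(Y)=\tfrac12\mathbb E\|Y\|^2-h(S_Y)+\tfrac n2\log2\pi.$$

The following is a form of the Gibbs variational principle in which only $n$ variables contribute entropy.

**Lemma 3** *Let $\Psi(f)\ge0$ be a convex Lipschitz function of $J_1f$ and finitely many values of $f$ in $[0,1]$. Let $F(z)=-\log\mathbb Ee^{-\Psi(X^z)}$.*

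*(a) Every $Y$ admissible for $z$ satisfies*

$$F(z)\le\mathcal E(Y)+\mathbb E\sup_{g\in G}\Psi(Y+g)+\log2.$$

*(b) Let $\pi$ be the law of $X^z$ weighted by $e^{F(z)-\Psi}$, and let $u$ be its mean function. Some $Y$ admissible for $z$ satisfies $\mathbb EY=u$ and*

$$F(z)\ge\mathcal E(Y)+\mathbb E\Psi(Y).$$

*Proof.* For $v\in\mathcal R$, let $\hat v(R)$ be the associated linear Gaussian variable, which has variance $\|v\|^2$.

(a) Fix $s\in\mathcal S$, and put $v=v(s)$ and $y=P_z+s+v$. By the Cameron-Martin formula,

$$\mathbb Ee^{-\Psi(P_z+s+R)}=e^{-\|v\|^2/2}\,\mathbb E\big[e^{-\hat v(R)}e^{-\Psi(y+R)}\big]\ge\tfrac12\exp\Big(-\tfrac12\|v\|^2-\sup_{g\in G}\Psi(y+g)\Big).$$

The inequality follows by restricting to $R\in G$ and using (8) and the symmetry of $G$. Integrate against the Gaussian density of $S$, noting that $\|y\|^2=\|s\|^2+\|v\|^2$. The claim follows from Jensen's inequality in the form $\log\int e^{-\Phi(s)}ds\ge h(S_Y)-\mathbb E\Phi(S_Y)$.

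(b) Under $\pi$, take $Y=\mathbb E_\pi[X^z\mid S]=P_z+S+v(S)$. The weight depends on $R$ through finitely many values. Hence $v(S)$ is a combination of the corresponding covariance functions of $R$, and lies in $\mathcal R$. The weight is bounded, so the required moments and entropies are finite.

The number $F(z)$ equals $\mathbb E_\pi\Psi$ plus the relative entropy of $\pi$ with respect to the unweighted law. By the chain rule, this relative entropy is

$$\tfrac12\mathbb E_\pi\|S\|^2-h(S)+\tfrac n2\log2\pi+\mathbb E_\pi I(S),$$

where $I(S)$ is the relative entropy of the conditional law of $R$. For $g\in\mathcal R$, the entropy inequality gives

$$(g,v(S))=\mathbb E_\pi[\hat g(R)\mid S]\le I(S)+\tfrac12\|g\|^2.$$

Thus $I(S)\ge\frac12\|v(S)\|^2$. Finally, $\mathbb E_\pi\Psi\ge\mathbb E\Psi(Y)$ by convexity. ∎

The nodes will be chosen by a familiar sublevel estimate.

**Lemma 4** *Let $u\in C^{m-1}[0,1]$, and suppose that $|u^{(k)}|\ge16$ on $[0,1]$ for some $k<m$. There is a set of nodes with $n\le m^3$ such that $|g|\le|u|/4$ on $[0,1]$ for every $g\in G$.*

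*Proof.* Take $0$, $1$ and the zeros of $u,\dots,u^{(k-1)}$. By Rolle's theorem there are at most $k(k+1)/2$ such zeros, so $n\le m^3$.

Between consecutive nodes, each $|u^{(j)}|$ with $j<k$ is monotone. Integrate $|u^{(j+1)}|$ from $t$ over a distance $\delta(t)$, in the direction in which $|u^{(j)}|$ decreases. At distance $s$ from $t$ we have $\delta\ge\delta(t)-s$. Downward induction on $j$ therefore gives $|u^{(j)}(t)|\ge16\,\delta(t)^{k-j}/(k-j)!$. As $\delta\le1$, it follows that $|u|\ge16\,\delta^{m-1}/(m-1)!$. Now use (8). ∎

### 3.2 The Halving Inequality

**Lemma 5** *There is a constant $A$, depending only on $m$, with the following property. For any $0<t_1<\dots<t_l$ and any centered losses, the function*

$$F(z)=-\log\mathbb E\exp\Big(-\sum_i\rho_i(X^z(t_i))\Big)$$

*satisfies $F(z/2)\le F(z)+A$ for all $z\in\mathbb R^m$.*

The idea is to follow the mean path until one of two things happens. If it has bent by a fixed amount, halving it saves more energy than it loses in entropy. If it has become comparable in size to the noise, half of the change can be undone at a bounded cost.

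*Proof.* The centered losses $\inf_s\{\rho_i(s)+j|t-s|\}$ are Lipschitz and increase to $\rho_i(t)$ as $j\to\infty$. By dominated convergence, it suffices to treat Lipschitz losses. Then $F$ is nonnegative and Lipschitz, and it is convex by Prékopa's theorem.

Let $A_l$ be the supremum of $F(z/2)-F(z)$ over all $z$ and all such problems with at most $l$ points. The vector $(X^z(t_i))_i$ is a nondegenerate Gaussian vector whose mean is linear in $z$. Its density at $y/2$ for the initial jet $z/2$ is at least its density at $y$ for the initial jet $z$. Also $\rho_i(y_i/2)\le\rho_i(y_i)$. A change of variables gives

$$0\le A_l\le l\log2<\infty.$$

Define

$$C_0=m^3\log4+\log2,\qquad a=\tfrac83(C_0+1),\qquad b=2\cdot4^{m-1}(16+\sqrt a).$$

*Step 1: choice of scale.* Fix a problem and $z\ne0$. Let $u$ be the mean of $X^z$ under the normalized weight $\exp(-\sum_i\rho_i(X^z(t_i)))$. The function $u-P_z$ is a combination of covariance functions of $X^0$. Thus $u$ is locally in $H^m$ and $J_0u=z$. Put

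$$\Gamma(\sigma)=\max_{j<m}4^j|z_j|\,\sigma^{j-\nu}.$$

Since $j<\nu$, this function decreases continuously from $\infty$ to $0$. Let $\sigma>0$ be the first point at which $\int_0^\sigma[u^{(m)}]^2=a$ or $\Gamma(\sigma)=b$. The scaling of Section 3.1 preserves the energy and the class of problems, so we may assume that $\sigma=1$. Then

$$\|u\|^2\le a,\qquad\Gamma(1)\ge b, \tag{9}$$

with equality in at least one of the two.

*Step 2: choice of nodes.* Let $k$ attain the maximum in $\Gamma(1)$. Then $|z_k|\ge4^{1-m}b$ and $|z_j|\le4^{k-j}|z_k|$. On $[0,1]$, therefore,

$$|P_z^{(k)}-z_k|\le(e^{1/4}-1)|z_k|\le|z_k|/2.$$

By (9) and the Cauchy-Schwarz inequality, all derivatives of $u-P_z$ of order less than $m$ are bounded by $\sqrt a$ there. Hence $|u^{(k)}|\ge16$ on $[0,1]$. Take the nodes of Lemma 4.

By the Markov property, $F$ has the form required in Lemma 3, with

$$\Psi(f)=\sum_{t_i\le1}\rho_i(f(t_i))+F_1(J_1f).$$

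Here $F_1$ is the function of the same kind for the points $t_i-1>0$. The mean function in Lemma 3(b) is $u$. Let $Y$ be the random function which that lemma provides.

*Step 3: a competitor for $z/2$.* Let $\chi:[0,1]\to[\frac12,\frac34]$ be smooth, equal to $\frac12$ near $0$, and equal to a constant $c$ near $1$. Define

$$Y^*=\chi u+\tfrac14(Y-u).$$

Its jet at $0$ is $z/2$, and its component in $\mathcal S$ is a translate of $S_Y/4$. So it is admissible for $z/2$, and $h(S_{Y^*})=h(S_Y)-n\log4$. Since $\mathbb EY=u$,

$$\mathcal E(Y^*)-\mathcal E(Y)\le\tfrac12\big(\|\chi u\|^2-\|u\|^2\big)+n\log4. \tag{10}$$

Let $g\in G$ and $t_i\le1$. Because $|g|\le|u|/4$,

$$(Y^*+g)(t_i)=\tfrac14Y(t_i)+\gamma\,u(t_i)\quad\text{for some }\gamma\in[0,\tfrac34].$$

This is a convex combination of $Y(t_i)$, $u(t_i)$ and $0$. As $\rho_i$ is centered, convexity and Jensen's inequality give

$$\mathbb E\sup_{g\in G}\rho_i\big((Y^*+g)(t_i)\big)\le\tfrac14\mathbb E\rho_i(Y(t_i))+\tfrac34\rho_i(u(t_i))\le\mathbb E\rho_i(Y(t_i)). \tag{11}$$

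For the last term of $\Psi$, put $Z=J_1Y$. Then $J_1(Y^*+g)=c\tilde Z$, where $\tilde Z=\frac1{4c}Z+(1-\frac1{4c})\mathbb EZ$. Write $c\tilde Z=(2c-1)\tilde Z+2(1-c)(\tilde Z/2)$. The convexity of $F_1$ and the definition of $A_l$ give

$$\mathbb EF_1(c\tilde Z)\le\mathbb EF_1(\tilde Z)+2(1-c)A_l\le\mathbb EF_1(Z)+2(1-c)A_l. \tag{12}$$

Apply Lemma 3(a) to $Y^*$ and Lemma 3(b) to $Y$. By (10)–(12),

$$F(z/2)-F(z)\le\tfrac12\big(\|\chi u\|^2-\|u\|^2\big)+C_0+2(1-c)A_l. \tag{13}$$

*Step 4: the two cases of (9).* If $\|u\|^2=a$, take $\chi\equiv\frac12$. The right side of (13) is $-\frac38a+C_0+A_l=A_l-1$.

If $\Gamma(1)=b$, take a fixed $\chi$ with $c=\frac34$. Now all derivatives of $u$ of order less than $m$ are bounded by $3b+\sqrt a$, and $\|u\|^2\le a$. Leibniz's rule gives $\frac12\|\chi u\|^2\le C_1$, where $C_1$ depends only on $m$. The right side of (13) is at most $C_0+C_1+A_l/2$.

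Taking the supremum over all problems and all $z$,

$$A_l\le\max\{A_l-1,\;C_0+C_1+A_l/2\}.$$

Since $A_l$ is finite, $A_l\le2(C_0+C_1)$ for every $l$. ∎

### 3.3 Expectation and Variance for Convex Losses

**Theorem 3.1** *For every $m\ge1$ there is a constant $C$, depending only on $m$, with the following property. Let $M$ be given by (1), with any $\lambda>0$, any distinct sample points, and any convex lower semicontinuous losses, each finite on an interval of positive length. Assume that $e^{-M(f)}df$ has finite mass, and let $f_0$ minimize $M$. Then for all $0\le x\le1$,*

$$C^{-1}w_x^2\le V_x\le Cw_x^2,\qquad(E_x-f_0(x))^2\le CV_x.$$

*Moreover, for all $r\ge0$, the interval $I_x(r)=\{g(x):M(g)\le M(f_0)+r\}$ satisfies*

$$\Pr\{f(x)\notin I_x(r)\}\le Ce^{-r/C}.$$

*The same statements hold with the height at $x$ replaced throughout by the $k$-th derivative at $x$, for $1\le k<m$.*

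*Proof.* Consider any centered losses at the sample points. Lebesgue measure on the polynomials is translation invariant, so the integration of the Brownian motion may be started at $x$. Before weighting, then, $z=J_xf$ carries Lebesgue measure. Given $z$, the paths $f(x+t)$ and $f(x-t)$ are independent integrated Brownian motions, with initial jets $z$ and $\bar z=((-1)^jz_j)_j$. After weighting, the density of $z$ is proportional to

$$p(z)=\exp\big(-\rho(z_0)-F_+(z)-F_-(\bar z)\big).$$

Here $F_\pm$ are the functions of Lemma 5 for the sample points on the two sides of $x$, and $\rho$ is the loss at $x$, or zero if there is none.

By Lemma 5, $p(z/2)\ge e^{-2A}p(z)$. Integrating over the $m-1$ coordinates other than $z_k$ proves (5) with

$$B=2A+(m-1)\log2.$$

This constant depends only on $m$, and Lemma 2 gives all the assertions. ∎

By (4), the numbers $w_x$ and the endpoints of $I_x(r)$ are found by finite dimensional convex optimization. Thus the uncertainty at $x$ is determined, within a fixed factor, without any integration. The constant given by the proof is large, and no attempt has been made to optimize it.

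## 4 The 2-D Case

Now let the sample points lie in the unit square, and take the smoothness term $\lambda\|f\|^2$, where in this section

$$\|f\|^2=\iint(f_{xx}^2+2f_{xy}^2+f_{yy}^2)\,dx\,dy.$$

The joint density of the sample values and the height at a point $p$ is defined as in (4). For quadratic losses, (2) remains true [7]. For convex losses, the analogue of Theorem 3.1 is false.

**Theorem 4.1** *For every $\lambda>0$ and every even $l\ge4$, there are $l$ sample points in the square, convex losses, and a point $p$, such that the distribution can be normalized, the minimizer $f_0$ is unique, and*

$$w_p^2\ge\frac l4\,V_p,\qquad(E_p-f_0(p))^2\ge\frac l{25}\,V_p.$$

*Proof.* By scaling, take $\lambda=1/2$. Let $l=2n$, and for $1\le j\le n$ put

$$a_j=\Big(\frac12,\frac j{n+1}\Big),\qquad b_j=a_j+(\varepsilon,0),\qquad p=\Big(1,\frac12\Big),\qquad\kappa^2=\frac{\log(1/\varepsilon)}{4\pi}.$$

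Use losses with values $0$ and $\infty$ that impose

$$|f(a_j)|\le\delta,\qquad0\le f(b_j)\le\varepsilon\kappa.$$

Both $f_0=0$ and the plane $\kappa(x-\frac12)$ have zero cost, so $w_p\ge\kappa/2$.

The sample values lie in a bounded box. Given them, $f(p)$ is Gaussian with a fixed variance and a mean linear in them. Hence the distribution can be normalized, and as $\delta\to0$, $E_p$ and $V_p$ tend to their values under the conditions $f(a_j)=0$. We compute these limits.

Let $H_0$ be the space of $H^2$ functions vanishing at $p$ and all the $a_j$. These points are not collinear, so $\|\cdot\|$ is equivalent to the $H^2$ norm on $H_0$. Put $Y=2f(p)/\kappa$, and write

$$f=\kappa Y(x-\tfrac12)+g,\qquad\eta_j=g(b_j)/(\varepsilon\kappa).$$

Subtracting a plane does not change the smoothness term. Before the constraints at the $b_j$ are imposed, $Y$ therefore carries Lebesgue measure, and $\eta$ is an independent centered Gaussian vector. Its covariance is the Gram matrix of the functionals $g\mapsto g(b_j)/(\varepsilon\kappa)$ on $H_0$.

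This matrix tends to the identity as $\varepsilon\to0$ with $n$ fixed. To see this, let $\Phi(v)=|v|^2\log|v|/(8\pi)$ be the fundamental solution of $\Delta^2$. Choose fixed smooth cutoffs $\omega_j$, equal to $1$ near $a_j$, with disjoint supports in the open square. Define

$$\psi_j=\varepsilon^{-1}\omega_j\,\big[\Phi(\cdot-b_j)-\Phi(\cdot-a_j)-\Phi(a_j-b_j)\big]\in H_0.$$

Integration by parts gives

$$(\psi_j,g)=g(b_j)/\varepsilon+\iint r_jg\qquad(g\in H_0).$$

Here $r_j$ is supported where $\omega_j$ is not locally constant, and $r_j$ and $\psi_j$ are bounded there uniformly in $\varepsilon$. Thus the representer of $g\mapsto g(b_j)/\varepsilon$ differs from $\psi_j$ by $O(1)$ in norm. Taking $g=\psi_j$ gives $\|\psi_j\|^2=\kappa^2+O(1)$. The $\psi_j$ are orthogonal and $\kappa\to\infty$, which proves the claim.

The density of $Y$ is proportional to $\Pr\{0\le y+\eta_j\le1\text{ for all }j\}$. It is dominated by a Gaussian tail in $y$ and converges to $\phi(y)^n$, where $\phi(y)=\Pr\{0\le y+\zeta\le1\}$ and $\zeta$ is standard normal. The function $\phi$ is symmetric about $1/2$, and

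$$(-\log\phi)''(y)=1-\operatorname{Var}(\zeta\mid0\le y+\zeta\le1)\ge\tfrac34.$$

A density $e^{-U}$ with $U''\ge c>0$ has variance at most $1/c$ [4]. So the limiting law has mean $1/2$ and variance at most $4/(3n)$. Choosing $\varepsilon$ and then $\delta$ small gives

$$E_p>\kappa/5,\qquad V_p<\kappa^2/l.$$

Finally, add a small positive multiple of $t^2$ to every loss. This makes $f_0=0$ the only minimizer. If the multiple is small enough, the two strict inequalities persist, and the plane $\kappa(x-\frac12)$ still costs at most $1$. The theorem follows. ∎

The slope of a thin plate, measured over a very short distance, has large fluctuations that are nearly independent at different places. Many loose constraints on the slope therefore combine into one precise measurement, which minimization does not detect. For a curve, every derivative of order less than $m$ is continuous, and this is what (8) uses. The example needs very close pairs of points. The case of well separated points in the plane is not settled here.

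## 5 Examples

All the examples have $m=2$.

**The constant factor is necessary.** With two sample points, $f(x_1)$ has density proportional to $e^{-\rho_1}$, and its profile is $\rho_1-\min\rho_1$. At $x=x_1$:

- The loss $|t|$ gives $V_x=2w_x^2$.
- The constraint $|t|\le1$, with $f_0(x)=0$, gives $V_x=w_x^2/3$.
- The loss equal to $t$ for $t\ge0$ and to $\infty$ otherwise gives $E_x-f_0(x)=\sqrt{V_x}$.

**Convexity cannot be dropped.** In the same setting, take $\rho_1(t)=t^2+\min\{jt^2,2\}$. As $j\to\infty$, $w_x\to0$ while $V_x\to1/2$.

**Power losses.** Let $x_i=(i-1)/(l-1)$ and $\rho_i(t)=|t|^p$ with $p\ge1$, so that $f_0=0$. Unless $p=2$, the second derivative of the loss at the minimizer is zero or undefined, and a quadratic approximation is of no use. Put

$$\omega=(l^3\lambda)^{-1/(3p+2)},\qquad h=(\lambda\omega^2)^{1/3},$$

so that $lh\omega^p=1$, and suppose that $4/l\le h\le1$.

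A bump at $x$ of width $h$, whose height is a small multiple of $\omega$, costs at most $1$. Conversely, let $M(f)\le1$, and take an interval of length $h$ in $[0,1]$ containing $x$. On this interval $f$ is within $h^{3/2}\lambda^{-1/2}=\omega$ of a linear function. The interval contains on the order of $lh$ equally spaced sample points, which span at least a third of it, and the average of $|f|^p$ over them is $O(\omega^p)$. Hence the linear function, and with it $f(x)$, is $O(\omega)$.

Thus $w_x$ is comparable to $\omega$, and Theorem 3.1 gives

$$V_x\asymp(l^3\lambda)^{-2/(3p+2)}\qquad(0\le x\le1),$$

with constants depending only on $p$. The variance is of order $(l^3\lambda)^{-1/4}$ for squared errors and of order $(l^3\lambda)^{-2/5}$ for absolute errors.
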